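# GUMBEL NOISE IS THE UNIQUE ASYMPTOTICALLY OPTIMAL NOISE FOR ONESHOT RANKED TOP-k SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to privatize top-$k$ selection is to perturb $m$ queries once and report the $k$ smallest in order. Several noise distributions have been analyzed for this task, and recent simulations favor the Gumbel distribution. This work asks which noise has the least variance when every joint distribution on $\mathbb R^m$ is allowed. Let $\mu$ be the Gaussian privacy parameter matching $(\varepsilon,\delta)$, and suppose $\mu^2\le\varepsilon$, which for $\varepsilon=1$ allows any $\delta\le0.12$. As $k\to\infty$ and $m/k\to\infty$, the least variance per query is asymptotic to $\frac{\pi^2}{6}k\Delta^2/\mu^2$ for queries of sensitivity $\Delta$, and to a quarter of this for consistent queries. The lower bound holds when only the ranked indices are released, and it is attained even when their noisy values are released too. The optimal shape is unique: the standardized empirical distribution of any asymptotically optimal noise converges to the Gumbel law. The proof combines an attack based on censored log-rank tests with a sharp inequality characterizing the Gumbel distribution.

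## 1 INTRODUCTION

Lists of the most popular items or the most significant features are routinely computed from personal data. Differential privacy (DP) protects the people behind such lists by adding noise, and the choice of noise determines how much accuracy is lost. When a long vector of answers is published in full, Gaussian noise is asymptotically the best choice (Dong et al., 2021; Wei et al., 2026). Selection is different. All $m$ answers are perturbed, only $k$ are shown, and the privacy cost should depend on $k$ alone.

Anonymous (n.d.), called the source paper below, proposes Gumbel noise for this problem. It releases each selected index together with the noisy value that selected it, and shows numerically that this needs less noise variance than two algorithms based on Laplace and Gaussian noise. That comparison involves three distributions and rests on upper bounds for their privacy loss. It leaves open whether some other noise, possibly tailored to $k$ or correlated across queries, would do better. We show that, for noise added once, asymptotically none does.

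### 1.1 Related Works

Durfee & Rogers (2019) showed that oneshot Gumbel selection has the same index distribution as peeling with the exponential mechanism, whose composition was analyzed by Dong et al. (2020). Qiao et al. (2021) treated oneshot Laplace noise, Shekelyan & Loukides (2022) treated a family of noise distributions, and Ding et al. (2019) showed that gaps between noisy values can be released for free. Kuang et al. (2026) prefer Gumbel to Gaussian noise because of its max-stability. Gumbel noise is not always best: for $k=1$ and pure DP, exponential noise dominates it in expected error (McKenna & Sheldon, 2020; Ding et al., 2021). The lower bounds of Bafna & Ullman (2017) and Steinke & Ullman (2017) cover all selection mechanisms, but only up to constant factors.

The closest optimality results concern release of the whole vector. Dong et al. (2021) use the Cramér–Rao inequality to single out Gaussian noise. Wei et al. (2026) prove its asymptotic optimality among all additive noises when $\delta$ is small. We know of no corresponding result for top-$k$ selection.

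Several tools are borrowed. The test statistic is the censored Savage, or log-rank, statistic (Basu, 1968), suggested here by the hazard-rate form of Fisher information (Efron & Johnstone, 1990). Lemma 3 is in the spirit of the theorem of Chernoff & Savage (1958), and its convexity step follows the method of Gastwirth & Wolff (1968). The use of a shared noise term for consistent queries is due to Lebeda (2024), who applied it to the Gaussian mechanism.

### 1.2 Contributions

- We determine the least noise variance for oneshot ranked top-$k$ selection, with its sharp constant, over all joint noise distributions (Corollary 1). No independence, symmetry or smoothness is assumed, and privacy is required at a single pair $(\varepsilon,\delta)$.
- We prove that any departure from the Gumbel shape costs variance, by at least its squared Wasserstein distance (Theorem 2). Gumbel noise also minimizes mean absolute deviation and the bias of the winner among a fixed number of tied queries (Theorem 1).
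- For consistent queries, we give an optimal noise whose variance is asymptotically at most a quarter of that prescribed by the source paper (Theorem 3).

**Notations:** $\Phi$ is the standard normal distribution function, $a_+=\max\{a,0\}$ and $\ell(u)=-\ln(1-u)$. The variables $G,G_1,G_2,\dots$ are independent $\mathrm{Gum}(0,1)$, with distribution function $1-e^{-e^x}$, quantile function $\ln\ell(u)$ and variance $\pi^2/6$. The norm of $L^2(0,1)$ is $\|\cdot\|$. The Wasserstein distance $W_2$ between two laws on $\mathbb R$ equals the $L^2$ distance between their quantile functions.

**Mathematical details:** Complete proofs follow the references.

## 2 A LOWER BOUND FOR ARBITRARY NOISE

Write $\theta\in\mathbb R^m$ for the vector of query answers. For *general* queries, $\theta$ and $\theta'$ are neighbors if $\max_i|\theta_i-\theta_i'|\le\Delta$. For *consistent* queries, the differences must also be all nonnegative or all nonpositive.

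**Algorithm 1** Oneshot top-$k$ selection with noise $Z$

1. Draw $Z\in\mathbb R^m$ from a joint distribution that does not depend on $\theta$, and set $y=\theta+Z$.
2. Find the $k$ smallest coordinates $y_{i_1}\le\dots\le y_{i_k}$, breaking ties by index.
3. Output the list $(i_1,\dots,i_k)$ and the values $(y_{i_1},\dots,y_{i_k})$.

Fix $\varepsilon>0$ and $\delta\in(0,1)$ throughout.

**Definition 1.** *The noise $Z$ is* value-private *if the output of Algorithm 1 satisfies $P_{\theta}(S)\le e^\varepsilon P_{\theta'}(S)+\delta$ for all events $S$ and all neighbors $\theta,\theta'$. It is* rank-private *if this holds for all events determined by the list. Its variance is $V(Z)=\frac1m\sum_i\mathrm{Var}(Z_i)$.*

Value-private noise is rank-private. The privacy profile of a Gaussian shift of size $\nu$ is (Balle & Wang, 2018; Dong et al., 2022)

$$\delta_{\rm Gauss}(\varepsilon,\nu)=\Phi\Big(\frac\nu2-\frac\varepsilon\nu\Big)-e^\varepsilon\Phi\Big(-\frac\nu2-\frac\varepsilon\nu\Big)=\mathbb E\,(1-e^{\varepsilon-L})_+,\qquad L\sim\mathcal N(\nu^2/2,\nu^2).$$

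It increases continuously and strictly from 0 to 1 with $\nu$. Define $\mu$ by $\delta_{\rm Gauss}(\varepsilon,\mu)=\delta$, and set

$$\gamma_k=\frac{\sqrt k\,\Delta}{\mu}\ \text{ for general queries},\qquad \gamma_k=\frac{\sqrt k\,\Delta}{2\mu}\ \text{ for consistent queries}.$$

**Assumption 1.** *We let $k\to\infty$ along any sequence, with $m/k\to\infty$. For each $k$, the noise $Z$ is rank-private. Either $\mu^2\le\varepsilon$, or each $Z$ has independent coordinates.*

The law of $Z$ may change arbitrarily with $k$. The condition $\mu^2\le\varepsilon$ means $\delta\le\delta_{\rm Gauss}(\varepsilon,\sqrt\varepsilon)$. This threshold is about $0.086$, $0.127$ and $0.034$ for $\varepsilon=0.1$, $1$ and $10$ respectively.

### 2.1 The Log-Rank Constraints

The *density-quantile function* of a law with density $f$ and quantile function $Q$ is $\varphi=f\circ Q$. For $p\in(0,1)$, define

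$$A_p(\varphi)=\varphi(p)+\int_0^p\frac{\varphi(u)}{1-u}\,du .$$

The Gumbel law has density-quantile function $\varphi_0(u)=(1-u)\ell(u)$. Since $\int_0^p\ell=p-(1-p)\ell(p)$,

$$A_p(\varphi_0)=p\qquad\text{for every }p. \tag{1}$$

Consider an attacker who makes about $k/p$ queries nearly tied, moves each up or down at random, and applies a log-rank test to the released list. The strength of this attack is proportional to $A_p(\varphi)/p$, where $\varphi$ describes the realized noise. By (1), Gumbel noise resists every choice of $p$ equally well. The next lemma says that any private noise must resist each choice at least as well.

For $x\in\mathbb R^m$ and $\eta>0$, let $F_x$, $f_x$ and $\varphi_x$ be the distribution, density and density-quantile functions of the smoothed empirical law $\frac1m\sum_i\mathcal N(x_i,\eta^2)$.

**Lemma 1.** *Under Assumption 1, let $X=Z/\gamma_k$. For every $\eta>0$ and $p\in(0,1)$,*

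$$\limsup_k\ \mathbb E\min\{A_p(\varphi_X),\,2p\}\le p .$$

### 2.2 An Extremal Property of the Gumbel Distribution

**Definition 2.** *Let $J\in L^2(0,1)$ have integral zero, and put*

$$K(u)=\int_u^1J,\qquad w(u)=\frac{K(u)}{(1-u)\,\ell(u)^2}.$$

*Call $J$* admissible *if $w$ is nonincreasing and tends to $0$ as $u\to1$. The $J$-dispersion of a law $P$ with quantile function $Q\in L^2(0,1)$ is $D_J(P)=\int_0^1JQ$. For a vector $x$, $D_J(x)$ refers to its empirical law, and $D_J(\mathrm{Gum})$ refers to $\mathrm{Gum}(0,1)$.*

**Lemma 2.** *The following functions are admissible:*

*(a) $J(u)=\ln\ell(u)-\mathbb EG$;*

*(b) $J(u)=1-r(1-u)^{r-1}$, for an integer $r\ge2$;*

*(c) $J(u)=\mathrm{sign}(u-\frac12)$.*

In case (a), $D_J(P)$ is the largest covariance that a variable with law $P$ can have with $G$. In case (b), it is the amount by which the minimum of $r$ independent draws falls below the mean, on average. In case (c), it is the mean absolute deviation about the median.

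**Lemma 3.** *For every admissible $J$ there is a function $\rho\ge0$ with $\int_0^1p\,\rho(p)\,dp=D_J(\mathrm{Gum})$ and the following property. If $P$ has finite variance, a continuous positive density and density-quantile function $\varphi$, then*

$$D_J(P)\ \ge\ \int_0^1\big(2p-A_p(\varphi)\big)_+\,\rho(p)\,dp. \tag{2}$$

In particular, the Gumbel law minimizes $D_J$ among such laws with $A_p(\varphi)\le p$ for all $p$. The weight $\rho$ does not depend on $P$, so (2) can be averaged over the realized noise vector. This is what allows arbitrary dependence between coordinates.

**Theorem 1.** *Under Assumption 1, every admissible $J$ satisfies*

$$\liminf_k\ \mathbb E\,D_J(Z/\gamma_k)\ \ge\ D_J(\mathrm{Gum}).$$

**Theorem 2.** *Under Assumption 1, suppose $V(Z)<\infty$. Let $\widehat P$ be the empirical law of the coordinates of $(Z-\mathbb EZ)/\gamma_k$, shifted to have mean zero, and let $P_0$ be the law of $G-\mathbb EG$. Then*

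$$\frac{V(Z)}{\gamma_k^2}\ \ge\ \frac{\pi^2}{6}+\mathbb E\,W_2^2(\widehat P,P_0)-o(1).$$

Neither restriction in Assumption 1 can simply be dropped. If $m=k$, Gaussian noise of variance $k\Delta^2/\mu^2$ is private for general queries. If $\delta$ is close to 1, one can use centered noise calibrated for $(\varepsilon,\frac12)$ with probability $2(1-\delta)$, and no noise otherwise. This dependent noise is $(\varepsilon,\delta)$-private, and it beats the bound because $1-\delta=o(\mu^{-2})$ as $\delta\to1$.

## 3 OPTIMAL NOISE FOR PRIVATE TOP-k SELECTION

### 3.1 Attaining the Lower Bound

The source paper shows that the index and the value of a Gumbel minimum are independent, and adds their worst-case privacy costs. These worst cases cannot occur together. To leading order, the index pays for the variance of the shifts $\theta_i'-\theta_i$ under the selection probabilities, and the value pays for their squared mean. The sum is at most $\Delta^2$. A central limit argument of the usual kind (Dong et al., 2022) gives the following bound.

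**Lemma 4.** *Fix $\nu>0$, and run Algorithm 1 with $Z_i=\gamma G_i$. As $k\to\infty$,*

$$P_\theta(S)-e^\varepsilon P_{\theta'}(S)\le\delta_{\rm Gauss}(\varepsilon,\nu)+o(1),$$

*uniformly over $\gamma>0$, $m\ge k$, events $S$, and pairs with $\max_i|\theta_i-\theta'_i|\le\gamma\nu/\sqrt k$.*

**Theorem 3.** *Fix $c>1$, and let $N\sim\mathcal N(0,1)$ be independent of the $G_i$. For all large $k$ and every $m\ge k$:*

*(i) $Z_i=c\gamma_kG_i$ is value-private for general queries;*

*(ii) $Z_i=c\gamma_kG_i+k^{1/4}\Delta N$ is value-private for consistent queries.*

The shared term in (ii) has variance $o(\gamma_k^2)$. Letting $c\downarrow1$ and comparing with Theorem 2 proves the main result.

**Corollary 1.** *Suppose $\mu^2\le\varepsilon$, $k\to\infty$ and $m/k\to\infty$. The infimum of $V(Z)$, over all rank-private noise or over all value-private noise, is*

$$(1+o(1))\,\frac{\pi^2}{6}\,\frac{k\Delta^2}{\mu^2}\ \text{ for general queries},\qquad(1+o(1))\,\frac{\pi^2}{24}\,\frac{k\Delta^2}{\mu^2}\ \text{ for consistent queries}.$$

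*Every sequence of private noises with this asymptotic variance satisfies $\mathbb E\,W_2^2(\widehat P,P_0)\to0$.*

For general queries and independent coordinates, the same conclusion holds for every $(\varepsilon,\delta)$. Theorem 3 also shows that Theorem 1 is sharp, since empirical laws converge in expected $W_2$ distance and $D_J$ ignores a common shift.

### 3.2 Comparison of Noise Variances

The Gaussian mechanism answers $k$ queries chosen in advance with variance $k\Delta^2/\mu^2$. Having the same noise also choose the $k$ queries from a much larger pool therefore costs a factor of exactly $\pi^2/6$ in the limit. For a fixed noise shape, the log-rank constraints give a direct lower bound.

**Corollary 2.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with finite variance, a bounded continuous positive density and density-quantile function $\varphi$. If $Z_i=\beta_k\gamma_k\xi_i$ is rank-private, with $\beta_k>0$ and $m/k\to\infty$, then $\liminf_k\beta_k\ge\sup_pA_p(\varphi)/p$.*

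Logistic noise has $\varphi(u)=u(1-u)$, so $A_p/p\to1$ as $p\to0$. Laplace noise has $\varphi(u)=u$ for $u\le\frac12$, so $A_{1/2}=\ln2$. Gaussian noise has $\varphi(p)/p\to\infty$ as $p\to0$. This gives the following requirements.

| Noise in Algorithm 1 | Limiting variance, in units of $\gamma_k^2$ |
|---|---|
| Gumbel | $\pi^2/6\approx1.64$ (optimal) |
| Logistic | at least $\pi^2/3\approx3.29$ |
| Laplace | at least $8(\ln2)^2\approx3.84$ |
| Gaussian | unbounded |

The source paper assumes consistent queries. Its calibration requires, among other things, that $k$ Gumbel mechanisms of scale $\gamma$ be jointly $(\varepsilon,\delta)$-DP. By the central limit theorem for their privacy loss, this forces $\gamma\ge(1-o(1))\sqrt k\Delta/\mu$. Its variance is thus asymptotically at least four times the optimum in Corollary 1.

## 4 CONCLUSION

Among all ways of adding data-independent noise once and publishing the ranked top $k$, the Gumbel shape has asymptotically the least variance, and no other shape matches it. It plays the part in ranked selection that the Gaussian plays in query answering. The reason is identity (1), which makes Gumbel noise equally resistant to a rank test whatever fraction of the competing queries is revealed.

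The results are asymptotic and concern the dispersion of the noise, which is the source paper's criterion. The lower bound uses the order of the list, so it does not cover unordered output. It also does not cover data-dependent noise, or peeling with fresh non-Gumbel noise in each round. Peeling with Gumbel noise is covered, since it is an invertible recoding of Algorithm 1 (Appendix F). The optimal noise when $m/k$ stays bounded remains open.

## REFERENCES

Anonymous. Private top-k selection under Gumbel differential privacy guarantees. Manuscript under double-blind review, n.d.

M. Bafna and J. Ullman. The price of selection in differential privacy. In *COLT*, 2017.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In *ICML*, 2018.

A. P. Basu. On a generalized Savage statistic with applications to life testing. *Annals of Mathematical Statistics*, 39(5):1591–1604, 1968.

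H. Chernoff and I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. *Annals of Mathematical Statistics*, 29(4):972–994, 1958.

Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. arXiv:1904.12773, 2019.

Z. Ding et al. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260, 2021.

J. Dong, D. Durfee, and R. Rogers. Optimal differential privacy composition for exponential mechanisms. In *ICML*, 2020.

J. Dong, W. J. Su, and L. Zhang. A central limit theorem for differentially private query answering. In *NeurIPS*, 2021.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84(1):3–37, 2022.

D. Durfee and R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. In *NeurIPS*, 2019.

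B. Efron and I. M. Johnstone. Fisher's information in terms of the hazard rate. *Annals of Statistics*, 18(1):38–62, 1990.

J. L. Gastwirth and S. S. Wolff. An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Annals of Mathematical Statistics*, 39(6):2128–2130, 1968.

Q. Kuang, B. Gang, and Y. Xia. Gaussian differentially private e-values: Construction, threshold calibration, and multiple testing. arXiv:2605.29388, 2026.

C. J. Lebeda. Better Gaussian mechanism using correlated noise. arXiv:2408.06853, 2024.

R. McKenna and D. Sheldon. Permute-and-flip: A new mechanism for differentially private selection. In *NeurIPS*, 2020.

G. Qiao, W. J. Su, and L. Zhang. Oneshot differentially private top-k selection. In *ICML*, 2021.

M. Shekelyan and G. Loukides. Differentially private top-k selection via canonical Lipschitz mechanism. arXiv:2201.13376, 2022.

T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017.

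Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

## A PROOF OF LEMMA 1

Fix $p$ and $\eta$, and set

$$n=\lceil k/p\rceil,\qquad d=\frac{\mu}{\sqrt k},\qquad t=\frac\varepsilon\mu+\frac\mu2,\qquad M_x=\frac{\mu A_p(\varphi_x)}{p}.$$

Then $n\le m$ for large $k$. Since $0<\varphi_x\le1/\eta$, the numbers $M_x$ are bounded uniformly in $k$ and $x$.

**Step 1: the attack.** Independently of $Z$ and of each other, draw indices $I_1,\dots,I_n$ uniformly without replacement from $\{1,\dots,m\}$, i.i.d. standard normal variables $N_1,\dots,N_n$, and i.i.d. uniform signs $s_1,\dots,s_n$. Put $Y_i=X_{I_i}+\eta N_i$. Define

$$a(u)=\ell(\min\{u,p\})-\mathbf 1\{u\le p\},\qquad T(y,s)=\frac1{\sqrt k}\sum_{i=1}^na\Big(\frac{R_i(y)}n\Big)s_i,$$

where $R_i(y)$ is the rank of $y_i$ in increasing order. Almost surely neither $Y$ nor $Y+ds$ has ties. We have $j/n\le p$ exactly when $j\le k$, and $a$ is constant on $(p,1]$. Hence $T(y,s)$ is determined by $s$ and the ranked top-$k$ list of $y$.

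Condition on $(I,N,s)$, and let $\theta_{I_i}=\gamma_k\eta N_i$. For general queries, let $\theta'_{I_i}=\theta_{I_i}+\Delta s_i$. For consistent queries, let $\theta'_{I_i}=\theta_{I_i}+\Delta(1+s_i)/2$. Set every other coordinate of both vectors equal to a number $B$. The two vectors are neighbors.

On the sampled coordinates, $\theta+Z$ has the ranks of $Y$, and $\theta'+Z$ has the ranks of $Y+ds$. As $B\to\infty$, the probability that any other coordinate is listed tends to zero. Apply rank-privacy to the event that only sampled coordinates are listed and $T>t$. Letting $B\to\infty$ and averaging over $(I,N,s)$ gives

$$\mathbb P\big(T(Y+ds,s)>t\big)\le e^\varepsilon\,\mathbb P\big(T(Y,s)>t\big)+\delta. \tag{3}$$

In Steps 2 and 3, replace $X$ by an arbitrary deterministic sequence $x=x^{(k)}$, and write $R_i=R_i(Y)$.

**Step 2: a law of large numbers.** We show that

$$\frac1n\sum_ia(R_i/n)N_i-\eta A_p(\varphi_x)\to0\quad\text{in probability}. \tag{4}$$

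For any square-integrable $\psi$, put $\bar\psi(j)=\mathbb E\psi(j,N_1)$. Distinct terms $\psi(I_i,N_i)$ have covariance $-\mathrm{Var}(\bar\psi(I_1))/(m-1)\le0$. Therefore

$$\mathrm{Var}\Big(\frac1n\sum_i\psi(I_i,N_i)\Big)\le\frac{\mathbb E\psi(I_1,N_1)^2}{n}. \tag{5}$$

Each $U_i=F_x(Y_i)$ is uniform on $(0,1)$. By (5), the empirical distribution function of the $U_i$ converges in probability to the identity at each point, and hence uniformly by monotonicity. Its value at $U_i$ is $R_i/n$. The function $a$ is bounded and uniformly continuous on each side of $p$, so

$$\mathbb E\big(a(R_1/n)-a(U_1)\big)^2\to0.$$

By exchangeability and the Cauchy–Schwarz inequality, we may replace $a(R_i/n)$ by $a(U_i)$ in (4). By (5), we may then replace the average by $\mathbb E[a(U_1)N_1]$.

Since $\mathbb E[N_1\mathbf 1\{N_1>z\}]=\Phi'(z)$, conditioning on $I_1$ gives

$$\mathbb E[N_1\mathbf 1\{U_1>v\}]=\eta\,\varphi_x(v),\qquad0<v<1. \tag{6}$$

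Finally,

$$a(u)=-1+\mathbf 1\{u>p\}+\int_0^p\frac{\mathbf 1\{u>v\}}{1-v}\,dv,$$

so $\mathbb E[a(U_1)N_1]=\eta A_p(\varphi_x)$. This proves (4).

**Step 3: the power of the test.** Let $T=T(Y,s)$, $H=(d/\eta)\sum_is_iN_i$ and $\sigma_k^2=nd^2/\eta^2$. Then $\sigma_k^2\to\sigma^2:=\mu^2/(p\eta^2)$. Adding $ds$ to $Y$ is the same as adding $ds/\eta$ to the Gaussian vector $N$, so

$$\mathbb P\big(T(Y+ds,s)>t\big)=\mathbb E\big[\mathbf 1\{T>t\}\,e^{H-\sigma_k^2/2}\big]. \tag{7}$$

Pass to any subsequence along which $M_x$ has a limit $M$. Given $(I,N)$, the pair $(T,H)$ is a sum of independent signs times the vectors $\big(a(R_i/n)/\sqrt k,\ dN_i/\eta\big)$. The longest of these vectors tends to zero in probability. The entries of the conditional covariance matrix satisfy, in probability,

$$\frac1k\sum_ja(j/n)^2\to\frac1p\int_0^1a^2=1,\qquad\frac{d^2}{\eta^2}\sum_iN_i^2\to\sigma^2,\qquad\frac{\mu}{\eta k}\sum_ia(R_i/n)N_i\to M.$$

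The last limit follows from (4). For the first, $\int_0^1a^2=\int_0^p(\ell-1)^2+(1-p)\ell(p)^2$ vanishes at $p=0$ and has derivative 1 in $p$.

By the Lindeberg theorem, applied conditionally, $(T,H)$ converges in law to a centered Gaussian pair with these covariances. The exponential factor in (7) has second moment $e^{\sigma_k^2}$, so it is uniformly integrable. In the limit, tilting by this factor shifts the mean of $T$ to $M$, as in Le Cam's third lemma. Thus (7) tends to $\Phi(M-t)$, while $\mathbb P(T>t)\to\Phi(-t)$.

The sequence $x^{(k)}$ was arbitrary and $M_x$ is bounded. Hence the two probabilities differ from $\Phi(M_x-t)$ and $\Phi(-t)$ by $o(1)$, uniformly in $x$. Conditioning on $X$ in (3) and using the definition of $\mu$ now yields

$$\limsup_k\mathbb E\,\Phi(M_X-t)\le e^\varepsilon\Phi(-t)+\delta=\Phi(\mu-t). \tag{8}$$

**Step 4: the case $\mu^2\le\varepsilon$.** Here $t\ge3\mu/2$. Consequently $\Phi'(z-t)\le\Phi'(\mu-t)$ for $z\le\mu$, and the reverse inequality holds for $\mu\le z\le2\mu$. Integrating from $\mu$, and using monotonicity of $\Phi$ beyond $2\mu$, gives for every $M$

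$$\Phi(M-t)-\Phi(\mu-t)\ge\Phi'(\mu-t)\big(\min\{M,2\mu\}-\mu\big).$$

By (8), $\limsup_k\mathbb E\min\{M_X,2\mu\}\le\mu$. Multiplying by $p/\mu$ proves the lemma in this case.

**Step 5: independent coordinates.** Let $\bar F=\mathbb EF_X$, $\bar f=\mathbb Ef_X$ and $\bar\varphi=\bar f\circ\bar F^{-1}$. By (6) and Cauchy–Schwarz, $|\varphi_x(u)-\varphi_x(v)|\le|u-v|^{1/2}/\eta$. With $y=\bar F^{-1}(u)$, it follows that

$$|\varphi_X(u)-\bar\varphi(u)|\le\frac{|F_X(y)-\bar F(y)|^{1/2}}{\eta}+|f_X(y)-\bar f(y)|.$$

Both $F_X(y)$ and $\eta f_X(y)$ are averages of $m$ independent variables in $[0,1]$. The right side therefore has expectation at most $(m^{-1/4}+m^{-1/2})/\eta$, and $\mathbb E|A_p(\varphi_X)-A_p(\bar\varphi)|\to0$. Since $A_p(\bar\varphi)$ is deterministic and $\Phi$ is Lipschitz and strictly increasing, (8) gives

$$\limsup_kA_p(\bar\varphi)\le p. \tag{9}$$

Hence $\limsup_k\mathbb EA_p(\varphi_X)\le p$. ∎

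## B PROOF OF LEMMA 2

Each function lies in $L^2(0,1)$ and has integral zero. Write $z=\ell(u)$, which increases from $0$ to $\infty$.

(a) Let $\zeta$ be a standard exponential variable, so that $\ln\zeta$ has the law of $G$. By memorylessness,

$$\frac{K(u)}{1-u}=\mathbb E[\ln\zeta\mid\zeta>z]-\mathbb E\ln\zeta=\mathbb E\ln(1+z/\zeta).$$

This is a nonnegative concave function of $z$ that vanishes at 0, so its ratio to $z$ is nonincreasing. Dividing by $z$ once more shows that $w$ decreases to 0.

(b) Here $K(u)/(1-u)=1-e^{-(r-1)z}$, and the same argument applies.

(c) Here $w=\min\{e^z-1,1\}/z^2$, which decreases to 0 on $[\ln2,\infty)$. On $(0,\ln2)$, its derivative has the sign of $z-2(1-e^{-z})$. That function is convex, zero at 0 and negative at $\ln2$, so it is negative in between. ∎

## C PROOF OF LEMMA 3

Admissibility gives $w\ge0$ and $K\ge0$. By Cauchy–Schwarz, $K(u)\le\|J\|\sqrt{\min\{u,1-u\}}$. Since $Q$ is monotone and square-integrable, $KQ$ tends to 0 at both endpoints. Integrating by parts, with $Q'=1/\varphi$, gives

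$$D_J(P)=\int_0^1\frac{K}{\varphi}. \tag{10}$$

Define

$$\bar w(u)=\frac1{1-u}\int_u^1w,\qquad\rho(u)=\frac{w(u)-\bar w(u)}{1-u}.$$

Since $w$ is nonincreasing, $0\le\bar w\le w$ and $\rho\ge0$. Also $\bar w'=-\rho$ and $\bar w(u)\to0$ as $u\to1$, so $\int_u^1\rho=\bar w(u)$. For every measurable $\psi\ge0$, Tonelli's theorem gives

$$\int_0^1A_p(\psi)\rho(p)\,dp=\int_0^1\psi(u)\Big(\rho(u)+\frac{\bar w(u)}{1-u}\Big)du=\int_0^1\frac{\psi(u)w(u)}{1-u}\,du=\int_0^1\frac{K\psi}{\varphi_0^2}. \tag{11}$$

Taking $\psi=\varphi_0$ and using (1) and (10) shows that $\int_0^1p\rho(p)\,dp=D_J(\mathrm{Gum})$.

Now take $\psi=(2\varphi_0-\varphi)_+$. From $(\varphi-\varphi_0)^2\ge0$ we get $1/\varphi\ge\psi/\varphi_0^2$. By (10) and (11), $D_J(P)\ge\int_0^1A_p(\psi)\rho(p)\,dp$. The functional $A_p$ is linear and preserves order, so $A_p(\psi)\ge0$ and $A_p(\psi)\ge2p-A_p(\varphi)$. This proves (2). ∎

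## D PROOF OF THEOREM 1

Let $X=Z/\gamma_k$ and fix $\eta>0$. Smoothing the empirical law of $X$ by $\mathcal N(0,\eta^2)$ moves it by at most $\eta$ in $W_2$, and so changes $D_J$ by at most $\eta\|J\|$. Lemma 3 applied to the smoothed law gives

$$\mathbb ED_J(X)\ge\int_0^1\mathbb E\big(2p-A_p(\varphi_X)\big)_+\,\rho(p)\,dp-\eta\|J\|.$$

By Lemma 1, the inner expectation has lower limit at least $p$ for each $p$. Fatou's lemma yields

$$\liminf_k\mathbb ED_J(X)\ge\int_0^1p\,\rho(p)\,dp-\eta\|J\|=D_J(\mathrm{Gum})-\eta\|J\|.$$

Let $\eta\downarrow0$. ∎

## E PROOF OF THEOREM 2

Both neighbor relations are invariant under translation, so $Z-\mathbb EZ$ also satisfies Assumption 1. Let $X=(Z-\mathbb EZ)/\gamma_k$, and let $\widehat Q$ be the quantile function of $\widehat P$. Take $J$ from Lemma 2(a). It is the quantile function of $P_0$, and $\|J\|^2=D_J(\mathrm{Gum})=\pi^2/6$. Since $J$ has integral zero, $\int J\widehat Q=D_J(X)$. Therefore

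$$\frac1m\sum_iX_i^2\ \ge\ \|\widehat Q\|^2=\|\widehat Q-J\|^2+2D_J(X)-\frac{\pi^2}6 .$$

The left side has expectation $V(Z)/\gamma_k^2$, and $\|\widehat Q-J\|=W_2(\widehat P,P_0)$. By Theorem 1, $\mathbb ED_J(X)\ge\pi^2/6-o(1)$. Taking expectations completes the proof. ∎

## F PROOF OF LEMMA 4

By scaling, take $\gamma=1$, and put $b=\nu/\sqrt k$. The variables $e^{y_i}$ are independent exponentials with rates $\lambda_i=e^{-\theta_i}$. Let $\tau_1=e^{y_{i_1}}$ and $\tau_j=e^{y_{i_j}}-e^{y_{i_{j-1}}}$ for $j\ge2$. The output is in bijection with $(i_j,\tau_j)_{j\le k}$. By memorylessness, this sequence has density

$$\prod_{j=1}^k\lambda_{i_j}e^{-\Lambda_j\tau_j},\qquad\Lambda_j=\sum_{i\notin\{i_1,\dots,i_{j-1}\}}\lambda_i .$$

In particular, $(i_j,\ln\tau_j)_{j\le k}$ has the law of the output of the source paper's peeling algorithm.

Write the rates under $\theta'$ as $\lambda_i'=e^{\beta_i}\lambda_i$, where $|\beta_i|\le b$, and let $r_j=\Lambda_j'/\Lambda_j$. The privacy loss $\ln(dP_\theta/dP_{\theta'})$ is

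$$L=\sum_{j=1}^kL_j,\qquad L_j=-\beta_{i_j}+(r_j-1)\Lambda_j\tau_j .$$

Let $\mathbb E_j$ denote expectation under $P_\theta$ given the first $j-1$ steps. Conditionally, $\Lambda_j\tau_j$ is standard exponential and independent of $i_j$, and $r_j=\mathbb E_je^{\beta_{i_j}}$. With $v_j=\mathbb E_j\beta_{i_j}^2\le b^2$, we obtain

$$\mathbb E_jL_j=\mathbb E_j\big[e^{\beta_{i_j}}-1-\beta_{i_j}\big]=\frac{v_j}2+O(b^3),$$

$$\mathrm{Var}_j(L_j)=\mathrm{Var}_j(\beta_{i_j})+(r_j-1)^2=v_j+O(b^3),\qquad\mathbb E_j|L_j|^3=O(b^3).$$

The implied constants are absolute once $b\le1$.

Take independent standard normal variables $g_j$, and define

$$\tilde L_j=L_j+\frac{b^2-v_j}2+\sqrt{b^2-v_j}\;g_j,\qquad\tilde L=\sum_j\tilde L_j.$$

Given the past, $\tilde L_j$ has mean $b^2/2+O(b^3)$, variance $b^2+O(b^3)$ and third absolute moment $O(b^3)$. Its conditional characteristic function at a fixed $z$ is therefore $\exp\{(\mathrm iz-z^2)b^2/2\}+O(b^3)$. Conditioning successively gives

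$$\mathbb Ee^{\mathrm iz\tilde L}=\exp\{(\mathrm iz-z^2)\nu^2/2\}+O(kb^3).$$

Since $kb^3\to0$, $\tilde L$ converges in law to $\mathcal N(\nu^2/2,\nu^2)$ along every sequence of allowed triples $(m,\theta,\theta')$.

Given the output, $e^{-\tilde L}$ has mean $e^{-L}$. The function $z\mapsto(1-e^\varepsilon z)_+$ is convex, so Jensen's inequality gives

$$\sup_S\big[P_\theta(S)-e^\varepsilon P_{\theta'}(S)\big]=\mathbb E(1-e^{\varepsilon-L})_+\le\mathbb E(1-e^{\varepsilon-\tilde L})_+\to\delta_{\rm Gauss}(\varepsilon,\nu).$$

The sequence of triples was arbitrary, so the bound is uniform. ∎

## G PROOF OF THEOREM 3

Let $\nu=\mu/c$, so that $\delta_{\rm Gauss}(\varepsilon,\nu)<\delta$.

(i) Here $c\gamma_k\nu/\sqrt k=\Delta$, and Lemma 4 applies directly.

(ii) Here $c\gamma_k\nu/\sqrt k=\Delta/2$. Consistent neighbors can be written as $\theta'=\theta''\pm\frac\Delta2(1,\dots,1)$ with $\max_i|\theta_i-\theta_i''|\le\Delta/2$. Adding the shared normal term to the released values is post-processing, so Lemma 4 gives

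$$P_\theta(S)\le e^\varepsilon P_{\theta''}(S)+\delta_{\rm Gauss}(\varepsilon,\nu)+o(1).$$

Passing from $\theta''$ to $\theta'$ amounts to shifting $N$ by $\pm\frac12k^{-1/4}$. This changes every probability by at most $k^{-1/4}$. The total additive term is $\delta_{\rm Gauss}(\varepsilon,\nu)+e^\varepsilon k^{-1/4}+o(1)$, which is below $\delta$ for large $k$. ∎

## H PROOF OF COROLLARY 2

Pass to a subsequence along which $\beta_k$ tends to its lower limit $\beta$, which we may assume finite. The coordinates are independent, so Assumption 1 holds, and Theorem 2 gives $\beta>0$.

In (9), $\bar\varphi$ is the density-quantile function of $\beta_k\xi_1+\eta N$, with $N$ standard normal and independent of $\xi_1$. Let $k\to\infty$ and then $\eta\downarrow0$. The densities stay bounded and converge locally uniformly to the positive density of $\beta\xi_1$, so the quantiles converge as well. Hence $\bar\varphi$ converges pointwise and boundedly to $\varphi/\beta$. Inequality (9) becomes $A_p(\varphi)/\beta\le p$ for every $p\in(0,1)$. ∎
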